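# The Iteration Cost of Per-Worker Transmission Budgets in Censored Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Censoring lets a worker withhold a gradient that carries little news, and it trades transmissions for iterations. We determine this trade-off, up to logarithmic factors, for smooth convex and strongly convex learning in high dimension. Each worker has its own smoothness constant and its own transmission budget, and the global smoothness constant may be much smaller than the sum of the local ones. One explicit formula gives the least number of iterations compatible with the budgets. It is attained by a deterministic momentum method in which each worker adjusts its own threshold, and the bound on each worker's transmissions holds on every problem instance. The converse holds already for ridge regression and covers all deterministic protocols, with arbitrary censoring rules, arbitrary messages and any fixed amount of local computation. The formula identifies when censoring is nearly free. It also shows that the trade-off can jump: for equal workers, saving more than a constant factor in transmissions multiplies the number of iterations by the ratio of the summed local smoothness constants to the global one.

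## I. Introduction

A server and $M\ge2$ workers wish to solve
$$\min_{\theta\in\mathbb R^d} f(\theta),\qquad f(\theta)=\sum_{m=1}^M f_m(\theta),\tag{1}$$
where only worker $m$ can evaluate the convex loss $f_m$. In each iteration the server broadcasts, and each worker then decides on its own whether to reply. Replies drain batteries, and iterations take time.

Chen, Blum and Sadler [1] proposed the censored heavy ball (CHB) method for this setting. A CHB worker stays silent while the squared change in its gradient is at most $\varepsilon_1$ times the squared length of the last step. They proved that sufficiently smooth workers skip half of their transmissions. They also observed a trade-off between communications and iterations as $\varepsilon_1$ varies, and left the best tuning open. Behind the tuning problem lies a question that concerns every censoring rule: *if worker $m$ can afford $u_m$ transmissions per digit of accuracy, how many iterations does each digit take?*

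Let $f_m$ be $L_m$-smooth, let $f$ be $L$-smooth and $\mu$-strongly convex, and put $\kappa=L/\mu$. Label the workers so that $u_1\le\dots\le u_M$, and define
$$b_m=\frac{L_m}{\mu u_m^2},\qquad \kappa_m=\frac{\min\{L,\;L_1+\dots+L_m\}}{\mu}.$$
Up to logarithmic factors, the budgets can be met exactly when every $b_m\le1$, and the answer is then
$$\boxed{\;\Psi(u)=\sqrt\kappa+\sum_{m:\,u_m<\sqrt\kappa} b_m\sqrt{\kappa_m}\;}\tag{2}$$
Informally, a censoring worker needs $\sqrt{\kappa_m}$ opportunities to transmit. Each opportunity occupies a fraction $b_m$ of an iteration, whether or not the worker takes it.

### A. Prior Art

Censoring originated in distributed detection [2]. The lazily aggregated gradient method [3] applies it to gradient descent, and CHB adds momentum. Their analyses give $O(\kappa)$ iterations per digit, with savings for workers whose $L_m$ is small. Liu, Sun and Yin [4] combined lazy communication with Nesterov acceleration in a decentralized dual method, again with savings governed by heterogeneity. The three point compressor framework [5] improves the convergence theory of lazy aggregation, and its authors point out the difficulty of estimating how often workers skip.

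Nesterov's method [6] needs $O(\sqrt\kappa)$ iterations per digit when all workers reply, and Arjevani and Shamir [7] proved corresponding lower bounds on rounds. Woodworth and Srebro [8] determined the oracle complexity of finite sums. Their bounds charge for every evaluation of a component. They do not settle our question, because a censoring worker evaluates its loss before deciding to transmit, and its silence is informative. Randomized methods [9], [10] save communications by sampling workers, and Section IV compares them with censoring.

Our method borrows estimate functions from [6], gradient extrapolation and worker-side averaging from [10], and incrementally updated lower models from [11]. Its multiplier updates resemble those of [12], and its thresholds have an internal state, as in [13]. Our converse starts from the alternating chains of [7], [8].

**Our contributions.** We prove both directions of (2). The method gives workers turns at different rates, and a multiscale correction at the server keeps their averages consistent. The correction is what allows the number of turns to depend on $L$ instead of $\sum_mL_m$. For the converse we construct the data of silent workers retroactively. Gaussian concentration then rules out every deterministic trigger, including one that uses the coordinates of its data as a substitute for random numbers.

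**Notation.** Norms are Euclidean, $\theta^*$ is a minimizer, and $f^*=f(\theta^*)$. We write $\Lambda=\sum_mL_m$ and $\Gamma=\ln(2M\kappa)$. The constants $c,C>0$ and those in $O(\cdot)$ are absolute.

## II. Budgeted Censored Momentum Method

The budgeted censored momentum (BCM) method runs in epochs. An epoch receives a point $\theta^0$ and a bound $\Delta\ge f(\theta^0)-f^*$. Set $\eta=1/16$ and $\rho=\mu/64$.

**Schedule.** An epoch has $K$ iterations, where $K$ is a power of two. Worker $m$ has a turn once every $n_m$ iterations, at a fixed offset. The period $n_m\le K$ is a power of two, so the worker has $P_m=K/n_m$ turns. It also has an integer parameter $s_m\ge2$. Let $\mathcal M^k$ be the set of workers with a turn in iteration $k$.

For a power of two $j$, the *$j$-blocks* are $\{1,\dots,j\},\{j+1,\dots,2j\},\dots$. Take a period $n$ that is in use and a power of two $j\le n$. For each $j$-block, sum $L_m$ over the workers of period $n$ that have a turn in it. Let $L_{n,j}$ be the smaller of $L$ and the largest such sum, and put
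$$w_{n,j}=\frac nK\sqrt{\mu L_{n,j}}.$$

**Workers.** Worker $m$ stores an average $x_m$, a threshold $\tau_m$, and its last transmitted gradient $g_m=\nabla f_m(\hat\theta_m)$. At its $p$-th turn it receives $\theta^k$, sets $\nu=\min\{p+1,s_m\}$ and $B_m=\nu/P_m$, and computes, in this order,
$$y_m=\frac{\eta x_m+B_m\theta^k}{\eta+B_m},\qquad x_m\leftarrow x_m+\frac{\theta^k-x_m}{\eta P_m+p},\qquad \tau_m\leftarrow\frac{\tau_m}{1+32/\nu}.\tag{3}$$
It stays silent under the **BCM-skip-transmission condition**
$$f_m(y_m)-f_m(\hat\theta_m)-\langle g_m,y_m-\hat\theta_m\rangle\le\tau_m.\tag{4}$$
Otherwise it sends $\delta_m=\nabla f_m(y_m)-g_m$, sets $\hat\theta_m=y_m$, updates $g_m$, and doubles $\tau_m$. We put $\delta_m=0$ for a silent worker.

**Server.** For each pair $(n,j)$ with $j\ge2$, the server stores a vector $c_{n,j}$. It also stores a vector $e_{n,j,q}$ for each position $q$ of a $j$-block within an $n$-block. Let $\chi_j(k)$ be $+1$ on the first half of each $j$-block and $-1$ on the second half. From its state $z$, the server computes the **BCM-update** $\theta^k$ by solving
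$$\rho(\theta^k-z)+\sum_{m\in\mathcal M^k}\frac{g_m}{P_m}+\phi^k=0,\tag{5}$$
where
$$\phi^k=\frac{\nabla f(\theta^0)}K-\sum_{m\in\mathcal M^k}\frac{\nabla f_m(\theta^0)}{P_m}+\sum_{n,\,j\ge2}\frac{w_{n,j}}j\big(\theta^k-c_{n,j}+\chi_j(k)e_{n,j,q}\big).\tag{6}$$
Here $q$ is the position of the current $j$-block. Solving (5) requires only division by a scalar. After the replies arrive, the server sets
$$z=\theta^k-\rho^{-1}\sum_{m\in\mathcal M^k}B_m\delta_m.\tag{7}$$

**Algorithm 1: one epoch of BCM**

1. Broadcast $\theta^0$ and collect all $g_m=\nabla f_m(\theta^0)$. Set $z=x_m=\hat\theta_m=c_{n,j}=\theta^0$, $e_{n,j,q}=0$ and $\tau_m=\Delta/M$.
2. For $k=1,\dots,K$:
   - Broadcast the solution $\theta^k$ of (5).
   - The workers in $\mathcal M^k$ apply (3) and (4).
   - The server applies (7) and updates its copies of the $g_m$.
   - Whenever a $j$-block ends, the server sets each $c_{n,j}$ to the block mean of $\theta^k$ and adds the block mean of $\chi_j(k)\theta^k$ to $e_{n,j,q}$.
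3. Return $\bar x=\big(\eta\theta^0+K^{-1}\sum_{k=1}^K\theta^k\big)/(1+\eta)$.

## III. Convergence and Communication Analysis

**Assumption 1.** Each $f_m$ is convex and $L_m$-smooth. The sum $f$ is $L$-smooth and has a minimizer with $\|\theta^*\|\le D$. Without loss of generality, $0<L_m\le L\le\Lambda$.

**Assumption 2.** The sum $f$ is $\mu$-strongly convex.

**Definition 1.** A *protocol* runs for $K$ iterations. In each one, the server broadcasts a function of what it has received. Each worker then evaluates $(f_m,\nabla f_m)$ at up to $Q$ adaptively chosen points, and either transmits or stays silent. Its actions depend on the broadcasts and on its own evaluations so far. Messages are real vectors of any length, and each counts as one transmission. At the end the server outputs $\theta^{\rm out}$. All rules are deterministic and Borel measurable, and may depend on the worker's index and on the constants in the assumptions.

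This includes CHB with any parameters. We call a budget vector $u$ *admissible* if $u_m\ge\max\{1,\sqrt{L_m/\mu}\}$ for all $m$.

**Lemma 1.** *Under Assumptions 1 and 2, suppose that for all $m$ and $k$,*
$$\frac{s_m}{P_m}\le\frac1{16},\qquad \sum_{m\in\mathcal M^k}\Big(\frac{s_m}{P_m}\Big)^2L_m\le2^{-12}\mu,\qquad \sum_{n,j}w_{n,j}\le\frac\mu{64}.\tag{8}$$
*Then $f(\bar x)-f^*\le\Delta/4$, and worker $m$ transmits $O(P_m/s_m+\ln(Ms_m))$ times. If some workers ignore (4) and transmit at every turn, the error bound and the bounds for the other workers remain valid.*

*Proof:* See Appendix A.

**Theorem 1 (strongly convex, achievability).** *Under Assumptions 1 and 2, let $u$ be admissible. There is a schedule for which $T$ epochs of BCM, started at the origin, give*
$$f(\theta^{\rm out})-f^*\le4^{-T}LD^2$$
*in $O(T\,\Psi(u)\,\Gamma^2)$ iterations. Each worker with $u_m<\sqrt\kappa$ transmits $O(T(u_m+\Gamma))$ times. Each other worker transmits $O(T\sqrt\kappa\,\Gamma^2)$ times.*

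*Proof:* See Appendix B.

**Theorem 2 (strongly convex, converse).** *Let $\kappa\ge C$, $\max_mL_m\le\Lambda/2$ and $T\ge1$. Consider a protocol in which worker $m$ transmits at most $S_m$ times on every problem satisfying Assumptions 1 and 2. Suppose that either*

*(a) for some admissible $u$, we have $K\le T\Psi(u)/\Gamma^3$ and $S_m\le Tu_m$ for all $m$; or*

*(b) $S_m\le T\sqrt{L_m/\mu}$ for some $m$ with $L_m\ge64\mu$.*

*If $d$ exceeds a fixed polynomial in $M,K,Q,\kappa$, then some ridge regression problem satisfying the assumptions has*
$$f(\theta^{\rm out})-f^*\ge e^{-CT}\mu D^2.$$

*Proof:* See Appendices C–E.

Part (a) says that $\Psi(u)$ is the right number of iterations per digit. Part (b) says that additional iterations cannot make up for a budget far below $\sqrt{L_m/\mu}$. The condition $\max_mL_m\le\Lambda/2$ excludes a worker that holds most of the curvature and could deal with it by local computation.

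**Theorem 3 (convex).** *Assume only Assumption 1, and let $0<\epsilon\le cLD^2$. Define $\kappa$, $\Gamma$, $\Psi$ and admissibility with $\mu=\epsilon/D^2$, and let $u$ be admissible. Error $\epsilon$ is attainable with $O(\Psi(u)\Gamma^3)$ iterations and $O(u_m\Gamma^3)$ transmissions by worker $m$. Conversely, suppose $\max_mL_m\le\Lambda/2$ and $d$ is as in Theorem 2. Then every protocol with $K\le\Psi(u)/\Gamma^3$ and all $S_m\le u_m$ has worst-case error at least $c\epsilon$.*

For equal workers most of the logarithms disappear. In the next theorem, $\sigma$ is the factor saved relative to Nesterov's method.

**Theorem 4 (equal workers).** *Under Assumptions 1 and 2, let $L_m=\Lambda/M$, $\kappa\ge C$, $T\ge C\Gamma$ and $1<\sigma\le\sqrt{\min\{\kappa,ML/\Lambda\}}$. Error $e^{-T}LD^2$ is attainable with $O(T(\sqrt\kappa/\sigma+\Gamma))$ transmissions per worker and*
$$O\Big(T\,\frac\Lambda L\,\sigma^2\sqrt\kappa\,\ln\frac{2\Lambda}L\Big)$$
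*iterations. For $d$ as in Theorem 2, guaranteeing this error with at most $cT\sqrt\kappa/\sigma$ transmissions per worker requires at least $cT(\Lambda/L)\sigma^2\sqrt\kappa$ iterations.*

Appendix F proves Theorems 3 and 4.

## IV. Worked Examples

These examples evaluate the bounds analytically. Counts are per digit and omit logarithms.

**Geometrically increasing smoothness.** A synthetic experiment in [1] uses $L_m=1.3^{2(m-1)}$. Take the smallest admissible budgets. The sum in (2) is dominated by a geometric series, so $\Psi=O(\sqrt\kappa)$ for any $M$. All workers can therefore meet these budgets simultaneously at the accelerated rate.

**Equal workers with $L=\Lambda$.** Saving a factor $\sigma$ costs a factor $\sigma^2$ in iterations. If $M\ge\sqrt\kappa$ and we allow the $\kappa$ iterations in the CHB guarantee, then $\kappa^{1/4}$ transmissions per worker are necessary and sufficient.

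**Equal workers with $\Lambda/M\ll L\ll\Lambda$.** Here the workers have their curvature in largely different directions. Full communication takes $\sqrt\kappa$ iterations. Saving a sufficiently large constant factor already takes $(\Lambda/L)\sqrt\kappa$ iterations. No tuning of a deterministic rule avoids this jump in the worst case.

**The value of randomness.** Let $L_m=\ell\ge\mu$ for all $m$, with $L\ge C\ell$. Mini-batch Katyusha with batch size $b$ uses $O(M+b\sqrt\kappa+\sqrt{M\Lambda/\mu})$ gradients per digit of expected error [9, Theorem 5.4]. With $b\approx\sqrt{M\Lambda/L}$, it takes $\sqrt\kappa$ iterations and an average of $\sqrt{\ell/\mu}$ transmissions per worker. By Theorem 4, deterministic censoring with that budget takes $M\sqrt\kappa$ iterations.

## V. Conclusion

Formula (2) gives the worst-case cost, in iterations, of any admissible allocation of transmissions among workers. BCM attains it up to logarithms, with thresholds that double after a transmission and decay between transmissions. Unlike [1], we require each local loss to be convex and do not treat nonconvex objectives. The constants are not optimized, and BCM has not been tested numerically. The exact logarithmic factors remain to be determined.

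## Appendix A: Proof of Lemma 1

A convex $\ell$-smooth function $F$ satisfies [6, Theorem 2.1.5]
$$\|\nabla F(x)-\nabla F(y)\|^2\le2\ell\big(F(x)-F(y)-\langle\nabla F(y),x-y\rangle\big).\tag{9}$$
Every partial sum of the $f_m$ is $L$-smooth, since its Bregman divergence is at most that of $f$. If $F_1,F_2,\dots$ are $\ell$-smooth sums over disjoint sets of workers, then (9) gives
$$\sum_i\|\nabla F_i(x)-\nabla F_i(\theta^*)\|^2\le2\ell(f(x)-f^*).\tag{10}$$

**A Lyapunov function.** Let $l_m$ be the affine tangent to $f_m$ at $\hat\theta_m$. Then $r_m=f_m-l_m$ is convex and nonnegative. A superscript $+$ denotes a value after the current turn.

Start with $\psi(\theta)=\frac\rho2\|\theta-\theta^0\|^2$. In iteration $k$, add to $\psi$ first
$$\sum_{m\in\mathcal M^k}l_m/P_m+\langle\phi^k,\cdot-\theta^k\rangle,\qquad\text{and then}\qquad\sum_{m\in\mathcal M^k}B_m(l_m^+-l_m).$$
By (5) and (7), the minimizer is $\theta^k$ after the first addition and $z$ after the second. Hence $\min\psi$ increases by at least
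$$\sum_{m\in\mathcal M^k}\Big(\frac{l_m(\theta^k)}{P_m}+B_m(l_m^+-l_m)(\theta^k)\Big)-\frac1{2\rho}\Big\|\sum_{m\in\mathcal M^k}B_m\delta_m\Big\|^2.\tag{11}$$
With $A_m=\eta+p/P_m$ after $p$ turns, define
$$\Phi=\min\psi-\sum_mA_mf_m(x_m)-\eta\sum_mr_m(x_m).$$
Initially $\Phi=-\eta f(\theta^0)$.

**One turn.** Fix $m$ and omit the subscript, except on $f_m$. Put $(V,W)=(r(y),0)$ if the worker transmits, and $(V,W)=(0,r(y))$ otherwise. In both cases $r^+(y)=W$. Let $a=1/P$ and $\omega=(\eta+B)/\nu$, so that $a\le\omega\le A^+$. By (3),
$$a\theta^k=\omega y-(\omega-a)x,\qquad x^+=(1-\omega/A^+)x+(\omega/A^+)y.$$
These identities, convexity and $l\le f_m$ give
$$\begin{aligned}
A^+f_m(x^+)-Af_m(x)&\le\omega f_m(y)-(\omega-a)f_m(x)\le a\,l(\theta^k)+\omega(V+W),\\
B(l^+-l)(\theta^k)&=(\eta+B)V-\eta\big(r(x)-r^+(x)\big),\\
\eta\,r^+(x^+)&\le\eta\,r^+(x)+\omega W.
\end{aligned}$$
Apart from the last term of (11), the turn therefore adds at least $(\eta+B-\omega)V-2\omega W$ to $\Phi$. Since $\nu\ge2$ and $B\le\eta$, this is at least $\eta V/2-4\eta W/\nu$.

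By (9), $\|\delta_m\|^2\le2L_mV_m$. Cauchy–Schwarz and (8) then bound the subtracted term in (11) by $\frac\eta4\sum_{m\in\mathcal M^k}V_m$.

At a silent turn, $W\le\tau$, and the threshold has just decreased by $32\tau/\nu$. Thus $4\eta W/\nu$ is at most $\eta/8$ times that decrease. A doubling raises the threshold by less than $V$. Let $V_{\rm tot}$ be the sum of $V$ over all workers and turns. All threshold decreases together are at most $\Delta+V_{\rm tot}$, so
$$\Phi_{\rm end}\ge-\eta(f^*+\Delta)+\tfrac\eta8(V_{\rm tot}-\Delta).\tag{12}$$

**The tangents at $\theta^*$.** After $l_m^0/P_m$ is added to it, the contribution of worker $m$ to $\psi$ is a nonnegative combination of tangents. Here $l_m^0$ is the tangent at $\theta^0$. Indeed, the current tangent starts with weight $1/P_m$ and gains $1/P_m$ at each turn. By induction it has weight at least $B_m$ whenever that weight is moved to a new tangent.

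The final total weight is $1+1/P_m$. The contributions of all workers at $\theta^*$ are therefore at most
$$f^*+\sum_m\big(f_m(\theta^*)-l_m^0(\theta^*)\big)/P_m.$$
Let $F$ be the sum of the losses of period $n$. Convexity, (10) and $\|\theta^0-\theta^*\|^2\le2\Delta/\mu$ bound its part of the last sum by
$$\frac nK\langle\nabla F(\theta^0)-\nabla F(\theta^*),\theta^0-\theta^*\rangle\le\frac{2w_{n,n}}\mu\Delta.$$
By (8), the tangents contribute at most $f^*+\Delta/32$.

**The corrections at $\theta^*$.** Fix $(n,j)$ with $j\ge2$ and one $j$-block. Write $c,e$ for the stored vectors before the block and $c^+,e^+$ for those after it. The variance of $\theta^k$ over the block is at least $\|e^+-e\|^2$, by Cauchy–Schwarz. Hence
$$\begin{aligned}
\frac1j\sum_k\langle\theta^k-c+\chi_j(k)e,\theta^k-\theta^*\rangle
&\ge\|e^+-e\|^2+\langle c^+-c,c^+-\theta^*\rangle+\langle e,e^+-e\rangle\\
&\ge\tfrac12\big(\|c^+-\theta^*\|^2-\|c-\theta^*\|^2+\|e^+\|^2-\|e\|^2\big).
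\end{aligned}$$
Let $d_m$ be the mean of $\theta^k$ over the turns of worker $m$ minus its mean over all iterations. Telescoping in (6) and using $\sum w_{n,j}\le\rho$ gives
$$\sum_k\langle\phi^k,\theta^k-\theta^*\rangle\ge-\sum_m\langle\nabla f_m(\theta^0),d_m\rangle-\frac\rho2\|\theta^0-\theta^*\|^2+\sum_{n,j,q}\frac{w_{n,j}}2\|e_{n,j,q}\|^2.$$
At the end of the epoch, $(1+\eta)(x_m-\bar x)=d_m$. Use convexity of $f_m$ at $\bar x$, together with $\min\psi\le\psi(\theta^*)$ and $\rho\|\theta^0-\theta^*\|^2\le\Delta/32$. This yields
$$\Phi_{\rm end}\le f^*-(1+\eta)f(\bar x)+\Delta/16-X,\tag{13}$$
where
$$X=\sum_m\langle\nabla f_m(\bar x)-\nabla f_m(\theta^0),d_m\rangle+\sum_{n,j,q}\frac{w_{n,j}}2\|e_{n,j,q}\|^2.$$

**Bounding $X$.** Suppose worker $m$ has period $n$ and a turn at $k$. Telescope the means of the nested blocks containing each of its turns. This gives the Haar expansion
$$d_m=\frac nK\sum_{j=2,4,\dots,n}\chi_j(k)\,e_{n,j,q(k)}.$$
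The first sum in $X$ is therefore $\sum_{n,j,q}\frac nK\langle G_{n,j,q},e_{n,j,q}\rangle$. Here $G_{n,j,q}$ is the sum of $\nabla f_m(\bar x)-\nabla f_m(\theta^0)$ over the period-$n$ workers in the first half of block $q$, minus the same sum for the second half.

Put $\mathcal E=f(\bar x)-f^*$. Split each $G_{n,j,q}$ into four gradient differences relative to $\theta^*$. Then (10) gives $\sum_q\|G_{n,j,q}\|^2\le8L_{n,j}(\mathcal E+\Delta)$. Completing squares,
$$X\ge-\sum_{n,j}\frac{4w_{n,j}}\mu(\mathcal E+\Delta)\ge-\frac{\mathcal E+\Delta}{16}.$$
Combining this with (12) and (13) gives
$$\mathcal E+V_{\rm tot}/128\le25\Delta/128.$$
Thus $\mathcal E\le\Delta/4$ and $V_{\rm tot}\le25\Delta$.

**Counting transmissions.** Just after a transmission, $\tau_m\le2V_{\rm tot}\le50\Delta$. The threshold starts at $\Delta/M$. All decreases of $\ln\tau_m$ total at most $\sum_p32/\nu\le32(P_m/s_m+\ln s_m)$. The number of doublings is therefore at most
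$$\big(\ln(50M)+32P_m/s_m+32\ln s_m\big)/\ln2.$$
Initialization adds one transmission. ∎

## Appendix B: Proof of Theorem 1

Give all workers with $u_m\ge\sqrt\kappa$ the same schedule and let them transmit at every turn. They then act as one $L$-smooth worker. If there are any, replace them by that worker, placed last, with $L_m=L$, $u_m=\sqrt\kappa$, $b_m=1$ and $\kappa_m=\kappa$.

Let $P_m$ be the least power of two that is at least $C\Gamma^2\max\{u_m,\sqrt{\kappa_m}\}$. Let $K$ be the least power of two that is at least both $\max_mP_m$ and $\sum_mb_mP_m$. Put $n_m=K/P_m$ and $s_m=\lfloor P_m/(128u_m)\rfloor$. For large $C$ we have $s_m\ge2$ and $128u_m\le P_m/s_m\le256u_m$.

Choose offsets in order of nondecreasing period. Define the load of an iteration as the sum of $b_m$ over the workers already placed in it. When worker $m$ is to be placed, the load is $n_m$-periodic, with mean at most $\sum_ib_i/n_i\le1$. Some offset therefore has load at most $1$, and we choose it. All final loads are at most $2$. Loads of at most $4$ imply the second condition in (8), and the first condition is immediate.

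There are $O(\Gamma)$ distinct periods, each at most $4M\sqrt\kappa$. Hence there are $O(\Gamma^2)$ pairs $(n,j)$. If $m$ is the last worker of period $n$, then $L_{n,j}\le\mu\kappa_m$, so $w_{n,j}\le\mu/(C\Gamma^2)$. The third condition in (8) follows for large $C$.

To bound $K$, consider a worker with $\sqrt{\kappa_m}<u_m<\sqrt\kappa$. With $\kappa_0=0$,
$$b_mu_m\le\frac{\kappa_m-\kappa_{m-1}}{\sqrt{\kappa_m}}\le2\big(\sqrt{\kappa_m}-\sqrt{\kappa_{m-1}}\big).$$
These terms sum to at most $2\sqrt\kappa$, so $K=O(\Gamma^2\Psi(u))$.

Apply Lemma 1 $T$ times, starting with $\Delta=LD^2$ and dividing $\Delta$ by four after each epoch. Since $\ln(Ms_m)=O(\Gamma)$, the stated counts follow. ∎

## Appendix C: A Lemma on Quadratic Chains

The hard instances consist of $R$ chains, where chain $r$ has $I_r$ phases. Each phase has a subspace $E_{r,i}$ and an exit vector $w_{r,i}\in E_{r,i}$. These subspaces are mutually orthogonal. Let $x_{r,i}$ be the projection of $\theta$ onto $E_{r,i}$. Put $t_{r,i}=\langle w_{r,i},\theta\rangle$ for $i\ge1$, and let $t_{r,0}=t_0$ be a constant. The objective is
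$$f(\theta)=\frac\mu2\|\theta\|^2+\frac12\sum_{r,i}H_{r,i}(t_{r,i-1},x_{r,i}),$$
where each $H_{r,i}$ is a positive semidefinite quadratic form. Worker $m$ always holds the fraction $L_m/\Lambda$ of the ridge term. For $\kappa\ge2$, this uses at most half of each smoothness allowance.

**Lemma 2.** *Let $G>0$ and $0<\xi\le1/2$. Suppose that in every phase, $F(t,x)=H(t,x)+\mu\|x\|^2$ satisfies*
$$F(t,x)\ge G(t-\langle w,x\rangle)^2,\qquad F(1,0)\le16G,\qquad\min_{\langle w,x\rangle=1}F(1,x)\le G\xi^2.\tag{14}$$
*Take $t_0=\sqrt{\mu D^2/(25\xi GR)}$. Then $\|\theta^*\|\le D$. If $\theta$ is orthogonal to the last subspace of every chain, then*
$$f(\theta)-f^*\ge\frac{\mu D^2}{50}\exp\Big(-\frac{55\xi}R\sum_rI_r\Big).$$

*Proof:* Fix a chain with $I$ phases. The function $Y_i(t,t')=\min\{F_i(t,x):\langle w_i,x\rangle=t'\}$ is a positive semidefinite quadratic form. The triangle inequality for its square root gives
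$$\sqrt{Y_i(1,1-\xi)}\le(1-\xi)\sqrt{Y_i(1,1)}+\xi\sqrt{Y_i(1,0)}\le5\xi\sqrt G.$$
Let $Z_i$ be the minimum of $\sum_{i'>i}Y_{i'}(t_{i'-1},t_{i'})$ given $t_i=1$. Testing a geometric sequence of ratio $1-\xi$ shows that $Z_i\le25\xi G$. Summing over chains gives $\mu\|\theta^*\|^2\le2f^*\le25\xi GRt_0^2=\mu D^2$.

Write $Y_i(1,t)=\alpha+2\gamma(t-1)+\beta(t-1)^2$. Then $\alpha\le G\xi^2$, $\beta\ge G$ and $|\gamma|\le\sqrt{\alpha\beta}\le\xi\beta$. Minimizing $Y_i(1,t)+Z_it^2$ gives
$$\frac{t_i^*}{t_{i-1}^*}=\frac{\beta-\gamma}{\beta+Z_i}\ge\frac{1-\xi}{1+25\xi}\ge e^{-27\xi}.$$
The error $f(\theta)-f^*$ equals the objective with $t_0$ replaced by $0$, evaluated at $\theta-\theta^*$. Along the chain, the exit coordinates of this difference go from $0$ to $-t_I^*$. By (14) and Cauchy–Schwarz, the chain contributes at least
$$\frac{G(t_I^*)^2}{2I}\ge\frac{\mu D^2e^{-54\xi I}}{50R\,\xi I}\ge\frac{\mu D^2}{50R}e^{-55\xi I}.$$
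Sum over the chains and apply Jensen's inequality. ∎

## Appendix D: The Main Hard Instance

**Lemma 3.** *Let $R,h,s$ be positive integers with $s\le h$, and let $\mathcal A$ be a set of $48Rh$ workers. Suppose*
$$0<\lambda\le\min\Big\{\frac L{48h},\ \min_{m\in\mathcal A}\frac{L_m}8\Big\},\qquad\xi:=4s\sqrt{\frac\mu{\lambda h}}\le\frac12.$$
*Suppose a protocol has $S_m\le S$ for all $m\in\mathcal A$. For $d$ as in Theorem 2, some ridge regression problem satisfying Assumptions 1 and 2 has error at least*
$$\frac{\mu D^2}{50}\exp\Big(-55\xi\Big(120S+\frac{2K}{Rs^3}+3\Big)\Big).$$

*Proof:* We build a transcript and an instance together by a random procedure, and show that it succeeds with positive probability. Put
$$G=\frac{\lambda h}{4s},\qquad\zeta=\frac1{10}\sqrt{\frac\mu{\lambda h}}\le\frac1{80s},\qquad p_0=\frac{2^{-s-3}}{KRM},\qquad h_0=\Big\lceil\frac h{s^2}\Big\rceil,$$
and take $t_0$ from Lemma 2.

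**1. Rows and phases.** Giving worker $m$ a *row* $a$ means adding $\frac\lambda2\langle a,\theta\rangle^2$ to $f_m$. The *replay* of a worker is its behavior on the recorded broadcasts with the rows it presently holds. Split $\mathcal A$ into two teams of $24Rh$ workers. One team serves the odd phases of every chain, and the other serves the even phases.

A worker of $\mathcal A$ is *used* in an iteration if it receives a row or transmits in it. It is *eligible* for a running phase if it belongs to the serving team and has not been used since that phase opened.

At the start of an iteration, every chain without a running phase opens one. Choose for it an $N$-dimensional subspace $E$ orthogonal to all earlier subspaces and to all earlier queries in the present replays. Let $v_0$ be the previous exit vector of the chain. In a first phase, read $\langle v_0,\theta\rangle$ as $t_0$. Draw $v_*,v_1,\dots,v_s$ independently from $\mathcal N(0,I_E/N)$.

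A *pattern* $\pi$ consists of a sign $\pi_*$ and bits $\pi_1,\dots,\pi_s$. With $\pi_0=\pi_{s+1}=0$, its row is
$$a(\pi)=\pi_*v_*+\frac1{\sqrt s}\sum_{j=1}^s\pi_j(v_{j-1}-v_j)=\pi_*v_*+\frac1{\sqrt s}\sum_{j=0}^s(\pi_{j+1}-\pi_j)v_j.$$
A phase has at most $s$ *stages* of $Rs^2$ iterations each. During stage $J$, write $a(\pi)=a_J(\pi)+a_J'(\pi)$, where $a_J(\pi)$ collects the terms in $v_0,\dots,v_{J-1}$. The procedure will not yet have used $v_*,v_J,\dots,v_s$. Given its history, the hidden part $a_J'(\pi)$ therefore has law $\mathcal N(0,\varsigma^2I_E/N)$, where $\varsigma^2\in[1,2]$ depends on $\pi$ and $J$.

For an eligible worker $m$, define a set $U_{m,\pi}\subset E$ as follows. It contains $q$ if, with the extra row $a_J(\pi)+q$, the worker's first transmission since the phase opened occurs in the current iteration. Call $\pi$ *loud* for $m$ if $U_{m,\pi}$ has probability at least $p_0$ under the law of the hidden part.

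A phase may *mark* a worker in some of its stages. A pattern is *allowed* for that worker if $\pi_j=0$ in each such stage $j$.

**2. One iteration.** Compute the broadcast from the recorded transcript, and then proceed as follows.

(i) Go through the workers of $\mathcal A$, skipping any already used in this iteration. Declare a worker used if its replay transmits now.

(ii) Go through the running phases. For a phase in stage $J$, let $\mathcal Z_0$ contain the eligible workers that have a loud allowed pattern with $\pi_J=0$. Let $\mathcal Z_1$ contain the other eligible workers that have a loud allowed pattern. Fix one such pattern for each of these workers.

If $|\mathcal Z_1|<h_0$, mark the workers of $\mathcal Z_1$ in stage $J$ and select $\mathcal Z_0$. Otherwise select $\mathcal Z_0\cup\mathcal Z_1$. Selected workers become *speakers* of the phase. Truncate the selection if necessary, so that the phase has at most $h$ speakers in total.

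Draw fresh independent $g,g'\sim\mathcal N(0,I_E/N)$, common to the selected workers. Give each of them a row $a_J(\pi)+q$ with
$$q\in U_{m,\pi},\qquad\big\|q-\pi_Jg-\sqrt{\varsigma^2-\pi_J}\,g'\big\|<\zeta.\tag{15}$$
Specifically, draw $q$ from $\mathcal N(0,\varsigma^2I_E/N)$ conditioned on (15).

(iii) Close each phase that has completed $s$ stages. In iteration $K$, close all phases.

Two further closing rules apply throughout. After each declaration in (i), each batch of speakers in (ii), and each closing, we close any running phase that has $h$ speakers or has seen at least $4Rh$ uses since it opened.

Finally, record the messages that the present replays produce in this iteration.

**3. Closing a phase.** A phase has seen at most $4Rh+h+2Rh$ uses when it closes. The last term accounts for other closings, each of which uses $2h$ workers. At least $17Rh$ workers are thus eligible. Each stage has fewer than $Rh$ marks, because $Rs^2(h_0-1)<Rh$.

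A random set of $2h$ eligible workers contains $h$ workers marked in a given stage with probability at most $\binom{2h}h17^{-h}\le(4/17)^h$. Since $s\le h$, some such set has at least $h$ unmarked workers in every stage. Fix one. Choose allowed patterns for its members so that exactly $h$ have $\pi_j=1$ for each $j$, and exactly $h$ have each sign. Give them the rows $a(\pi)$. These *closing rows* sum to
$$\frac h{\sqrt s}(v_0-v_s).\tag{16}$$

Call a batch a *burst* if it contains a speaker with $\pi_J=1$. Every burst before the last has at least $h_0$ speakers, and together they have fewer than $h$. There are therefore at most $s^2$ bursts. Put
$$x^\circ=\sum_{j=1}^sv_j-\frac1{\sqrt s}\sum_{\text{bursts}}g.$$
At the end of the iteration, let $\Pi$ project onto the vectors of $E$ orthogonal to all queries in the present replays of the other team. The exit vector is $w=\Pi v_s/\langle\Pi v_s,x^\circ\rangle$.

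After iteration $K$, open and immediately close one more phase in each chain. Choose these last subspaces orthogonal to $\theta^{\rm out}$ as well.

**4. Probability of success.** If a choice is impossible, continue with an arbitrary default. We require four properties.

- *In each phase, the Gram matrix of its Gaussian vectors is within $\zeta$ of the identity in operator norm.* There are at most $s+1+2K$ such vectors, and the expected squared Frobenius error is at most $2(s+1+2K)^2/N$.

- *In each phase, $\|v_s-\Pi v_s\|\le\zeta$.* The vector $v_s$ first appears in the closing rows. Their holders play no further part in that iteration's choices, and the other team has not yet heard from them. Thus $\Pi$ is independent of $v_s$ given $E$, and $\mathbb E\|v_s-\Pi v_s\|^2\le MQK/N$.

- *Every set defined by (15) has positive probability.* We use Maurey's inequality [14]: for a standard Gaussian vector $Z$ and a Borel set $U$ of positive probability, $\mathbb E\exp(\operatorname{dist}(Z,U)^2/4)\le1/\Pr(Z\in U)$. The center of the ball in (15) has law $\mathcal N(0,\varsigma^2I_E/N)$. Apply the inequality, after scaling, to the support of this law restricted to $U_{m,\pi}$. The failure probability is at most $p_0^{-1}e^{-N\zeta^2/8}$ per speaker.

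- *Whenever a pattern is not loud for an eligible worker in step (ii), its actual hidden part lies outside $U_{m,\pi}$.* The total failure probability is at most $KRM2^{s+1}p_0=1/4$.

There are at most $R(K+1)$ phases and $MK$ speakers. By Markov's inequality and a union bound, all four properties hold with positive probability for an $N$ polynomial in $M,K,Q,\kappa$. Dimension $R(K+1)N+MQK+1$ suffices. Fix a successful outcome.

**5. The transcript is the true run.** We show that giving a row never changes a recorded message or silence.

The recipient is eligible, so it has received no row since the phase opened. Its queries before that opening are orthogonal to both $E$ and $v_0$. The new term has zero value and gradient at those queries, so that part of the replay is unchanged.

Since the opening, the recipient has been recorded as silent. For a speaker this remains correct by the definition of $U_{m,\pi}$.

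Now consider the recipient of a closing row. It was passed over in step (ii) of every earlier iteration of the phase. In each such iteration, any loud allowed pattern it had was disallowed by a mark. Its final pattern was therefore never loud in those iterations. By the fourth property, its first transmission occurs in none of them.

The final instance thus produces the recorded transcript and output.

**6. Smoothness and (14).** In one phase, let $\mathsf V$ be the matrix whose columns are its Gaussian vectors. Every row has the form
$$a=\beta v_0+\mathsf V\alpha+e,\qquad|\beta|\le s^{-1/2},\quad\|\alpha\|^2\le2,\quad e\in E,\quad\|e\|\le\zeta.$$
Also $x^\circ=\mathsf V\alpha^\circ$ with $\|\alpha^\circ\|^2\le2s$, so $\|x^\circ\|\le1.5\sqrt s$.

Every row satisfies $\beta+\langle\alpha,\alpha^\circ\rangle=0$. For a closing row, the coefficients of $v_0,\dots,v_s$ sum to zero. For a speaker, those of $v_0,\dots,v_{J-1}$ sum to $\pi_J/\sqrt s$, which the term $\pi_Jg$ cancels. The Gram and projection bounds now give
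$$|\beta+\langle\mathsf V\alpha+e,x^\circ\rangle|\le4\zeta\sqrt s,\qquad|\langle\Pi v_s,x^\circ\rangle-1|\le3\zeta\sqrt s,\qquad\|w-v_s\|\le5\zeta\sqrt s.$$
In particular, exit vectors have norm at most $1.1$, and rows have norm at most $2$.

A worker holds at most one row per phase and serves only one parity, so its rows are mutually orthogonal. They add at most $4\lambda\le L_m/2$ to its smoothness constant. A phase has at most $3h$ rows, and phases of equal parity act on orthogonal subspaces. All rows together therefore add at most $24h\lambda\le L/2$ to the global constant.

It remains to check (14). First, $F(1,0)\le3h\lambda/s=12G$. Next, $\langle w,x^\circ\rangle=1$ and
$$F(1,x^\circ)\le48h\lambda\zeta^2s+2.25\mu s\le4\mu s=G\xi^2.$$
Finally, (16) and Cauchy–Schwarz give
$$F(t,x)\ge2G(t-\langle v_s,x\rangle)^2+\mu\|x\|^2\ge G(t-\langle w,x\rangle)^2,$$
where the last step uses $2G\|w-v_s\|^2\le\mu$.

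**7. Counting phases.** Let $I$ be the number of phases opened during the run. The workers of $\mathcal A$ make at most $48RhS$ transmissions, so there are at most $48RhS+2hI$ uses. We count phases by their reason for closing.

- At most $48RS$ reach $h$ speakers.
- Each use is seen by at most $R$ phases, so at most $12RS+I/2$ reach $4Rh$ uses.
- At most $K/s^3$ complete all stages.
- At most $R$ close because the run ends.

Hence $I/R\le120S+2K/(Rs^3)+2$. Add the last phase of each chain and apply Lemma 2. ∎

## Appendix E: Proof of Theorem 2

**Two teams.** We first adapt the standard alternating chain [7], [8]. Let $64\mu\le\ell\le L$, and split the workers into two teams whose constants $L_m$ each sum to at least $\ell/4$. Use one chain whose phases are one-dimensional, with unit exit vectors and $H(t,x)=\frac\ell{16}(t-x)^2$. The teams serve alternately, and each divides its terms among its members in proportion to $L_m$. These terms add at most $L_m/2$ to the local constants and $L/4$ to the global one. Condition (14) holds with $G=\ell/16$ and $\xi=4\sqrt{\mu/\ell}$.

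When a phase opens, simulate all remaining iterations with the serving team recorded as silent. Choose the exit vector orthogonal to the earlier exit vectors, all past queries, and the other team's simulated queries. The new term does not alter the past.

End the phase with the first iteration in which a serving worker actually transmits, or with iteration $K$. Through that iteration the broadcasts agree with the simulation. The other team's queries are therefore orthogonal to the exit vector, as the next phase requires. After the run, append one phase orthogonal to all queries and to the output.

For (b), use the teams $\{m\}$ and its complement, with $\ell=L_m$. There are at most $2S_m+3$ phases, and Lemma 2 proves the claim.

Next, assign each worker in turn to the team with the smaller total. Both totals are then at least $\Lambda/4$, so we may take $\ell=L$. There are at most $K+1$ phases. This proves the desired error bound whenever
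$$K=O(T\sqrt\kappa).\tag{17}$$

**Selecting workers for (a).** If no worker has $u_m<\sqrt\kappa$, then (17) holds. Otherwise divide those workers into $O(\Gamma)$ classes according to $2^{i-1}\le u_m<2^i$. Let $\Lambda_i$ be the sum of $L_m$ over class $i$.

Given $i$, choose $i'\le i$ to maximize $\Lambda_{i'}$. The $b_m$ of class $i$ sum to at most $4\Lambda_{i'}/(\mu4^{i'})$. Each of its members has $\kappa_m\le O(\Gamma)\min\{L,\Lambda_{i'}\}/\mu$. Some class therefore satisfies
$$\frac{\Lambda_i}{\mu4^i}\sqrt{\frac{\min\{L,\Lambda_i\}}\mu}\ge\frac{c(\Psi-\sqrt\kappa)}{\Gamma^{3/2}}.$$
Sort that class by decreasing $L_m$. Comparison with the harmonic series shows that, for some $M'$, the $M'$-th constant $\ell$ satisfies $M'\ell\ge\Lambda_i/(1+\ln M)$. Keep the first $M'$ workers. Let $\bar u$ be their largest budget and put $L'=\min\{L,M'\ell\}$. Then $\ell\le\mu\bar u^2$, $\bar u<\sqrt\kappa$, and
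$$\Theta:=\frac{M'\ell}{\mu\bar u^2}\sqrt{\frac{L'}\mu}\ge\frac{c(\Psi-\sqrt\kappa)}{\Gamma^3}.\tag{18}$$
Hypothesis (a) thus gives $K=O(T(\Theta+\sqrt\kappa))$.

**Applying Lemma 3.** If $\Theta\le2^{16}\sqrt\kappa$, then (17) holds. Otherwise $M'\ge M'\ell/(\mu\bar u^2)>2^{16}$. Taking $\kappa\ge2^{16}$, we also have $L'/\mu\ge\max\{\bar u^2,2^{16}\}$. Set
$$h=\max\Big\{1,\Big\lfloor\frac{L'}{48\ell}\Big\rfloor\Big\},\quad R=\Big\lfloor\frac{M'}{48h}\Big\rfloor,\quad\lambda=\frac{L'}{768h},\quad s=\max\Big\{1,\Big\lfloor\frac{\sqrt{L'/\mu}}{250\,\bar u}\Big\rfloor\Big\}.$$
We have $L'/(96\ell)\le h\le\min\{L'/\ell,M'/48\}$. It follows that $R\ge1$, $\lambda\le\min\{\ell/8,L/(48h)\}$, $s\le h$ and $\xi\le1/2$. So Lemma 3 applies to any $48Rh$ of the retained workers, with $S=T\bar u$.

Moreover, $s$ is within a constant factor of $\sqrt{L'/\mu}/\bar u$, and $R\ge M'\ell/(96L')$. Hence $\xi=O(1/\bar u)$ and $Rs^3/\xi\ge c\Theta$. The exponent in Lemma 3 is therefore $O(T)$ in absolute value. ∎

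## Appendix F: Proofs of Theorems 3 and 4

**Theorem 3.** Add $\frac\mu2\|\theta\|^2$ to $f$, divided among the workers in proportion to $L_m$. The smoothness constants at most double, and the new minimizer has norm at most $D$. Apply Theorem 1 with constants $2L_m$ and $2L$, budgets $\sqrt2u_m$, and $T=O(\Gamma)$. This solves the regularized problem to accuracy $\epsilon/2$, and regularization costs at most another $\epsilon/2$. The converse is Theorem 2(a) with $T=1$. ∎

**Theorem 4.** Put $u=\sqrt\kappa/\sigma$ and $b=\Lambda\sigma^2/(ML)\le1$. Give every worker the period $n$ equal to the largest power of two not exceeding $Mb$, and spread the offsets evenly. Each iteration has at most $2M/n$ workers, so its load is at most $4$. Also $L_{n,j}\le\min\{L,2j\Lambda/n\}$, which gives
$$\sum_j\sqrt{L_{n,j}}=O\big(\sqrt L\,\ln(2\Lambda/L)\big).$$
Thus (8) holds for a sufficiently large power of two $P_m=O(\sqrt\kappa\ln(2\Lambda/L))$ and $s_m=\lfloor P_m/(128u)\rfloor$. Lemma 1 gives the upper bound.

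For the converse, retain all workers in Appendix E. The quantity in (18) is then $\Theta=(\Lambda/L)\sigma^2\sqrt\kappa$. The last part of that appendix shows that, for $T'\ge1$, the bounds $S_m\le T'u$ and $K\le T'\Theta$ force error at least $e^{-CT'}\mu D^2$. Take $T'=cT$ with $c$ small. Since $T\ge C\Gamma$, this error exceeds $e^{-T}LD^2$. ∎
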